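# A poverty theorem for semialgebraic qualitative calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli obtained a calculus of directed lines (d-lines) with complete constraint propagation by handling each degree of freedom with a one-dimensional order calculus. We prove a converse. Consider a calculus of any arity whose universe and atoms are semialgebraic. Call it *locally decidable* if, for some $\kappa$, an atomic constraint problem is consistent as soon as all its subproblems on at most $\kappa$ variables are. This holds whenever table-based propagation is complete for atomic problems. We show that such a calculus is *ordinal*: there are finitely many real-valued semialgebraic measurements of single objects, and the relation between continuously moving objects cannot change unless the order of their measurements does. No symmetry or complexity assumption is needed. For binary semialgebraic calculi we obtain an exact characterisation: some locally decidable semialgebraic calculus can simulate them if and only if the point algebra can. Among locally decidable semialgebraic calculi, Isli's coarse algebra is the finest affine-invariant one on planar d-lines, and the motion-invariant ones on 3D d-lines express nothing beyond equal or opposite orientation and coincidence.

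*Keywords:* Qualitative reasoning, Spatial reasoning, Constraint satisfaction, Degrees of freedom, Semialgebraic sets, Finite axiomatisability.

## 1 Introduction

A qualitative calculus replaces coordinates by finitely many relations, and computation by table look-ups. The basic question about such a calculus is whether the look-ups suffice: does constraint propagation decide its atomic Constraint Satisfaction Problems (CSPs)? It does for the point algebra [21], for Allen's interval algebra [1], and for the cyclic ordering of 2D orientations [13]. It does not for calculi that can place a point to the left or right of two others [15, 23]. Forbus, Nielsen and Faltings' poverty conjecture [9] expresses, informally, the suspicion that purely qualitative reasoning cannot go far beyond one dimension.

Isli [12] proposed a way of designing calculi for higher-dimensional objects: split an object into its degrees of freedom (DFs), and reason about each DF with an order calculus. This gave an algebra $\mathcal{PA}_t$ of planar d-lines. He proved propagation complete for a coarser algebra, $c\mathcal{PA}_t$, which records the cyclic order of orientations and the linear order of parallel d-lines. He left completeness for $\mathcal{PA}_t$ unsettled, and proposed an extension to 3D.

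We ask whether there is any other way of designing a calculus with complete propagation. We consider all *semialgebraic* calculi: objects have finitely many real parameters, and relations are Boolean combinations of polynomial inequalities. Within this class we prove the following.

1. If table-based propagation of any fixed level is complete for atomic CSPs, then the calculus is ordinal. That is, its relations can change under continuous motion only when the order of finitely many measurements of single objects changes (Theorem 2).
2. A binary calculus can be simulated by some calculus with complete propagation if and only if it can be simulated by the point algebra (Theorem 3).
3. Every affine-invariant calculus of planar d-lines with complete propagation is a coarsening of $c\mathcal{PA}_t$. For 3D d-lines, and for points in dimension at least two, invariance under rigid motions leaves only parallelism and equality relations (Theorem 4).

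The first result is a precise form of the poverty conjecture. It has three limits. It does not cover universes with infinitely many DFs, such as the arbitrary regions of RCC-8. It concerns table-based propagation, and not methods such as linear programming. Finally, for arity at least three we prove ordinality to be necessary, but do not prove a converse.

Section 2 gives the definitions and the algebraic background. Section 3 recalls a theorem of Otto on hypergraphs. Section 4 presents the main construction, and Section 5 derives Theorems 2 and 3 from it. Section 6 contains the applications. Section 7 discusses related work, and Section 8 concludes.

### The idea: an assembly that can only be carried out locally

Take the relation $x+y=z$. Put a variable on each edge of a complex of triangles, and one instance of the relation on each triangle. If small parts of the complex are tree-like, then on each small part we can make every instance true or false at will. If each edge lies in many triangles, there are too many such choices for all of them to be realisable.

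The difficulty is that an atomic CSP must also give an atom to every *other* tuple of variables. We know nothing about the rest of the calculus, yet all the local solutions must agree on it. Most of the proof is devoted to securing this agreement.

## 2 Constraint satisfaction problems

### 2.1 Calculi and local decidability

**Definition 1.** A *calculus* $\chi$ of arity $r$ consists of a nonempty semialgebraic set $U\subseteq\mathbb R^d$ of *objects*, and a partition of $U^r$ into finitely many semialgebraic sets, the *atoms*. We write $\chi(x)$ for the atom containing $x\in U^r$.

A *scene* is a finite family of objects, not necessarily distinct. Its *description* lists the atoms of all its $r$-tuples, repetitions allowed. An *atomic CSP* assigns an atom to every $r$-tuple from a finite set of variables. It is *consistent* if it is the description of a scene.

**Definition 2.** An atomic CSP is *$\kappa$-satisfiable* if all its sub-CSPs on at most $\kappa$ variables are consistent. A calculus is *locally decidable* if, for some $\kappa$, every $\kappa$-satisfiable atomic CSP is consistent.

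A table-based propagation algorithm examines at most $\kappa$ variables at a time, and deletes atoms that the constraints on these variables rule out. It deletes nothing from a $\kappa$-satisfiable atomic CSP. Its completeness for atomic CSPs therefore implies local decidability. This covers algebraic closure, with exact or weak composition, and the 4-consistency algorithm of [12, 13].

### 2.2 Measurements and simulation

A *measurement* is a semialgebraic function $U\to\mathbb R$, not necessarily continuous. Let $f=(f_1,\dots,f_m)$ be a list of measurements. Two tuples of $U^r$ lie in the same *$f$-cell* if they give the same signs to all the differences $f_h(x_i)-f_l(x_j)$, including those with $i=j$.

**Definition 3.** A calculus is *ordinal* if, for some $f$, it is constant on each connected component of each $f$-cell. It is a *comparison calculus* if, for some $f$, it is constant on each $f$-cell.

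**Definition 4.** A calculus $\chi'$ on $U'$ *simulates* $\chi$ if there is a semialgebraic map $\eta$ from $U$ to a finite power of $U'$ such that the $\chi'$-description of the scene $(\eta(x_1),\dots,\eta(x_r))$ determines $\chi(x_1,\dots,x_r)$.

Simulation allows us to refine the atoms, raise the arity, enlarge the universe and re-encode the objects. The comparison calculi are exactly those simulated by the point algebra $(\mathbb R;<,=,>)$, which is locally decidable with $\kappa=3$.

### 2.3 Counting scenes

**Lemma 1.** *For each calculus $\chi$ there is a constant $C$ with the following property. Any list of $m\ge Cv$ tuples of length $r$, on $v\ge1$ variables, receives fewer than $2^m$ lists of atoms as the variables range over $U$.*

**Proof.** By [18, 22], $M$ polynomials of degree at most $D$ in $V\le M$ variables have at most $(O(DM/V))^V$ sign patterns. Each atom is determined by the signs of a fixed list of polynomials. The number of lists is thus at most $(O(m/v))^{dv}$, which is below $2^m$ when $m/v$ is large. ∎

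### 2.4 Degrees of freedom

We count DFs by transcendence degree. All fields are real closed and contain $\mathbb R$, unless stated otherwise. We use Tarski's transfer principle and the basic properties of semialgebraic sets and Nash (smooth semialgebraic) functions [5]. Partial semialgebraic maps are extended arbitrarily to total ones.

Fix a base field $k$. For a tuple $a$ in an extension of $k$, let $\mathrm{cl}(a)=\mathrm{cl}_k(a)$ be the real closure of $k(a)$. Its elements are the values at $a$ of the $k$-semialgebraic functions. Let $\dim(a/b)$ be the transcendence degree of $\mathrm{cl}(a,b)$ over $\mathrm{cl}(b)$. We use the following terms and standard facts.

1. A tuple is *generic* if its entries are algebraically independent. A $k$-semialgebraic map is Nash near a generic tuple, and the rank of its differential there is the dimension of its value.
2. Tuples $a,b$ are *independent over $c$* if $\dim(a/b,c)=\dim(a/c)$. In that case $\mathrm{cl}(a,c)\cap\mathrm{cl}(b,c)=\mathrm{cl}(c)$.
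3. A tuple $a'$ is a *specialisation* of $a$ if it satisfies all polynomial equations over $k$ that $a$ does. If also $\dim a'=\dim a$, the two satisfy the same equations.

The next two lemmas are standard too. They are proved in Appendix A.

**Lemma 2.** *Let $E_1,E_2$ be subfields of $E$. If $\dim(a/E_1)=\dim(a/E_2)=\dim(a/E)$, then $\dim(a/E_1\cap E_2)$ has the same value.*

Let $k\subseteq F$, and let $\varepsilon>0$ be infinitesimal over $F$. Write $k^*$ and $F^*$ for the real closures of $k(\varepsilon)$ and $F(\varepsilon)$. Their elements are Puiseux series in $\varepsilon$. A series is *finite* if it has no negative exponent, and its constant term is then its *residue*. We write $O(\varepsilon^2)$ for $\varepsilon^2$ times a finite quantity. The *monad* of a tuple $c$ over $F$ is the set of tuples over $F^*$ with residue $c$.

**Lemma 3.** *Let $c$ be a tuple over $F$ that is generic over $k$.*

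*(a) All points of its monad are generic over $k^*$, and lie in the same $k^*$-semialgebraic sets.*

*(b) Let $g$ be a $k^*$-semialgebraic function that is finite at some point of the monad. Then $g$ is Nash on the monad, and there is a $k$-semialgebraic $g_0$ such that $g$ and $dg$ have residues $g_0(c)$ and $dg_0(c)$ throughout the monad.*

*(c) If $\xi$ is in the monad and $k^*\subseteq E\subseteq\mathrm{cl}_{k^*}(\xi)$, then the transcendence degree of $E$ over $k^*$ equals that of its residue field over $k$.*

**Definition 5.** A *wall* over $k$ is a tuple $a$ whose dimension is one less than its length, together with finitely many objects, given by $k$-semialgebraic functions of $a$, whose description is not constant near $a$. An entry of $a$ is *active* if deleting it leaves a generic tuple. A subtuple is active if one of its entries is.

The equations of a wall are the multiples of one irreducible polynomial $P$. The active entries are those that occur in $P$, and the corresponding partial derivatives of $P$ do not vanish at $a$. Every nonzero polynomial is a power of $P$ times a polynomial that does not vanish at $a$. Near $a$, the description therefore depends only on the sign of $P$. This gives:

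**(W)** Some $r$-tuple of the objects changes its atom whenever one active entry is shifted by a sufficiently small amount of the appropriate sign.

In particular, if $(u,a')$ is a wall and $u$ is generic, then $a'$ is a wall over $\mathrm{cl}(u)$, and the same entries of $a'$ are active.

## 3 Otto's acyclic covers

A *complex* is a nonempty finite family of finite sets, its *faces*, closed under taking subsets. A *join tree* for it is a tree whose nodes are labelled by faces, such that every face is contained in a node, and the nodes containing any given vertex form a subtree. The *separator* of a tree edge is the intersection of its two ends. A complex is *acyclic* if it has a join tree.

**Theorem 1 (Otto [17]).** *For every finite hypergraph $H$ and every $N$, there are a finite hypergraph $\hat H$ and a map $\pi$ from its vertices to those of $H$ such that:*

1. *$\pi$ maps each hyperedge of $\hat H$ bijectively onto a hyperedge of $H$, and every hyperedge of $H$ is such an image;*
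2. *for all hyperedges $\hat s$ of $\hat H$ and $t$ of $H$, some hyperedge $\hat t$ with image $t$ satisfies $\pi(\hat s\cap\hat t)=\pi(\hat s)\cap t$; and*
3. *the traces of the hyperedges of $\hat H$ on any set of at most $N$ vertices generate an acyclic complex.*

Apply this to the complete $n$-partite $n$-uniform hypergraph with parts of size $\Delta$. We obtain a complex $X=X(n,\Delta,N)$, with vertices coloured by $[n]=\{1,\dots,n\}$, that has three properties.

1. Each maximal face, or *chamber*, has one vertex of each colour.
2. Each *panel* (a chamber minus one vertex) lies in at least $\Delta$ chambers.
3. Every set of at most $N$ vertices induces an acyclic subcomplex.

For a face $\sigma$, we write $I(\sigma)$ for the set of colours *missing* from $\sigma$.

## 4 Switches and their assemblies

Fix a calculus $\chi$, and its constant $C$ from Lemma 1.

### 4.1 Switches

A switch is a scene made of $n$ parts, called roles. Some of its atoms can be changed by tiny moves of the roles, during which the roles continue to agree on all the DFs they share.

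**Definition 6.** A *switch* over $k$ consists of the following data.

1. *Shared DFs.* A generic tuple $p=c_\emptyset$, and generic tuples $c_I$ in $\mathrm{cl}(p)$ for $\emptyset\ne I\subseteq[n]$, such that
$$\mathrm{cl}(c_I)=\bigcap_{i\in I}\mathrm{cl}(c_i).$$
For $I\subseteq J$ we write $c_J=\pi_{JI}(c_I)$, with $\pi_{JI}$ a $k$-semialgebraic map.
2. *Settings.* For each $b\in\{0,1\}^s$, tuples $c_I^b=c_I+O(\varepsilon^2)$ over $\mathrm{cl}(p)^*$, for $I\neq\emptyset$, such that $c_J^b=\pi_{JI}(c_I^b)$.
3. *Objects.* For each role $i$, finitely many $k$-semialgebraic maps into $U$, to be evaluated at $c_i^b$. There are also $q$ *private* such maps, to be evaluated at $p$.
4. *Tests.* A list of $s$ tuples of $r$ of these objects, whose atoms determine $b$.

We require $s>Cq$.

Our aim is to show that a locally decidable calculus has no switch.

Let $e$ be the length of $p$. Put $A_I=d\pi_{I\emptyset}(p)$ and $T_i=\ker A_i$. For $i\in I$ we have $T_i\subseteq\ker A_I$. Call $I$ *flat* if
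$$\sum_{i\in I}T_i=\ker A_I .$$
Sets with at most one element are flat. The codimension of $T_i\cap T_j$ is $\dim(c_i,c_j)$. Counting dimensions therefore gives two further cases:

1. if $c_i,c_j$ are independent over $c_{\{i,j\}}$, then $\{i,j\}$ is flat;
2. if $c_i,c_j$ are independent over $k$, then $T_i+T_j$ is the whole space, so every $I\supseteq\{i,j\}$ is flat.

### 4.2 Placements

An *assembly* of a switch is a complex $X(n,\Delta,N)$ with a setting chosen for each chamber. Each chamber carries a copy of the private objects. Each panel missing colour $i$ carries a copy of the objects of role $i$.

Give each vertex $v$ of colour $i$ a vector $g_v\in T_i$. We take the coordinates of all these vectors, in bases defined over $\mathrm{cl}(p)$, to be algebraically independent over $\mathrm{cl}(p)$. Let $F$ contain $\mathrm{cl}(p)$ and these coordinates, and have infinite transcendence degree over them. The *nominal value* of a face $\sigma$ is
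$$\hat y_\sigma=c_{I(\sigma)}+\varepsilon A_{I(\sigma)}g_\sigma,\qquad\text{where } g_\sigma=\sum_{v\in\sigma}g_v .$$

For $\rho\subsetneq\sigma$ we define a *restriction map*. If $\sigma$ is not a chamber, it is $\pi_{I(\rho)I(\sigma)}$. If $\sigma$ is a chamber with setting $b$, it is a $k^*$-semialgebraic map taking $p$ to $c^b_{I(\rho)}$. By Lemma 3(a), these maps compose correctly on the monads. They send $\hat y_\sigma+O(\varepsilon^2)$ to $\hat y_\rho+O(\varepsilon^2)$. This follows from Taylor's formula and Lemma 3(b), because $A_{I(\rho)}g_v=0$ for $v\in\sigma\setminus\rho$.

**Definition 7.** A *placement* of a subcomplex $S$ is a family of tuples $y_\sigma=\hat y_\sigma+O(\varepsilon^2)$ over $F^*$, for $\sigma\in S$, that is compatible with the restriction maps. The objects carried by $\sigma$ are evaluated at $y_\sigma$.

*For placements, closure, dimension and genericity are taken over $k^*$.* Each single $y_\sigma$ is generic, by Lemma 3(a).

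Let $S$ be acyclic, and root a join tree for it. We introduce *coordinates* for its placements. At the root $\sigma$, take all entries of $y_\sigma$. At any other node $\sigma$, let $\rho$ be the separator towards the parent. Choose entries $w_\sigma(c_{I(\sigma)})$ of $c_{I(\sigma)}$ that complete $c_{I(\rho)}$ to a transcendence basis of $\mathrm{cl}_k(c_{I(\sigma)})$. The coordinates of $\sigma$ are the corresponding entries $w_\sigma(y_\sigma)$.

The tuple $(y_\rho,w_\sigma(y_\sigma))$ is generic and as long as $y_\sigma$, so $y_\sigma$ is a $k^*$-semialgebraic function of it. By Lemma 3, this gives mutually inverse Nash maps between the two monads, with finite derivatives. Thus *placements correspond bijectively to arbitrary choices of the coordinates within $O(\varepsilon^2)$ of their nominal values*.

A placement is *generic* if its coordinates are; equivalently, if it has the largest possible dimension. It is a *wall* if its coordinates, with the objects carried by $S$, form a wall. Neither notion depends on the tree or its root. We need two properties.

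**(P1)** Generic placements are dense, and every placement is a specialisation of each generic one.

Density holds because $F$ has infinite transcendence degree over $k$. An equation that holds at a generic placement holds near it. It then holds for all placements, by the identity principle for Nash functions on a box.

**(P2)** A generic placement is generic on every subtree, and its restrictions to the two sides of a tree edge are independent over the value of the separator.

This is read off the coordinates, after moving the root to the subtree or to an end of the edge.

### 4.3 The DFs shared by two faces

A *block* is a subtree of a join tree in which $I(\rho)$ is flat for every separator $\rho$. A single node is a block. We write $y_B$ for the values of $y$ on all faces contained in nodes of $B$.

**Lemma 4.** *Let $y$ be any placement of an acyclic subcomplex.*

*(a) It is generic on every block.*

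*(b) If $B,B'$ are disjoint blocks, and $\sigma\in B$, $\sigma'\in B'$ are their closest nodes, then*
$$\mathrm{cl}(y_B)\cap\mathrm{cl}(y_{B'})=\mathrm{cl}(y_{\sigma\cap\sigma'}).$$

*In particular, $\mathrm{cl}(y_\sigma)\cap\mathrm{cl}(y_{\sigma'})=\mathrm{cl}(y_{\sigma\cap\sigma'})$ for any two faces.*

**Proof.** We may assume that all nodes are chambers. Otherwise, complete each node with new vertices of its own, which carry new generic vectors, and give the new chambers arbitrary settings. Intersections of nodes do not change, and $y$ extends.

(a) Root $B$ at a node $\sigma$. For every other node $D$ of $B$, with parent $D^-$, put
$$\omega_D=\varepsilon^{-1}\,w_D(y_D-y_{D^-}).$$
Its residue is $\bar\omega_D=w_D(g_D-g_{D^-})$. Let $I=I(D\cap D^-)$. The set $D\setminus D^-$ has one vertex of each colour in $I$, and these vertices occur in no earlier node, when parents are listed before children. As $I$ is flat, the sum of their vectors is a generic element of $\ker A_I$ over $p$ and the earlier vectors. The map $w_D$ is bijective on $\ker A_I$. So $\bar\omega_D$ is generic over $p$ and the earlier vectors.

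Let $\omega$ collect the $\omega_D$. Then $(y_\sigma,\omega)$ has the generic residue $(p,\bar\omega)$, and is generic by Lemma 3(a). The coordinates of $y_B$ are as numerous and have the same closure, so they are generic too.

(b) Form $\omega$ and $\omega'$ for $B$ and $B'$, rooted at $\sigma$ and $\sigma'$. By the join tree property, the new vertices used in (a) for one block do not occur in the other. Hence
$$(\bar\omega,\bar\omega')\ \text{ is generic over }\ \mathrm{cl}_k\big(p,(g_v)_{v\in\sigma\cup\sigma'}\big).\tag{1}$$

Let $t$ be a finite element of $E=\mathrm{cl}(y_B)\cap\mathrm{cl}(y_{B'})$. By Lemma 3(b) and (1), its residue lies in
$$\mathrm{cl}_k(p,\bar\omega)\cap\mathrm{cl}_k(p,\bar\omega')=\mathrm{cl}_k(p).$$
Write this residue as $t_0(p)$, and write $t=G(y_{\sigma'},\omega')$. The function $G_0$ of Lemma 3(b) agrees with $t_0$ at the generic point $(p,\bar\omega')$, and so near it. By the mean value theorem,
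$$\varepsilon^{-1}\big(t-G(y_\sigma,\omega')\big)\quad\text{has residue}\quad dt_0(p)\,(g_{\sigma'}-g_\sigma).$$

The element on the left lies in $\mathrm{cl}(y_\sigma,\omega,\omega')$, because $t\in\mathrm{cl}(y_B)$. Its residue therefore lies in $\mathrm{cl}_k(p,\bar\omega,\bar\omega')$. By (1), the coordinates of the vectors $g_v$, $v\in\sigma\cup\sigma'$, are algebraically independent over this field. So $dt_0(p)$ must vanish on $T_i$ for every colour $i$ in $J=I(\sigma\cap\sigma')$. This means that $t_0(p)\in\mathrm{cl}_k(c_i)$ for all $i\in J$, that is, $t_0(p)\in\mathrm{cl}_k(c_J)$.

By Lemma 3(c), the transcendence degree of $E$ is at most the length of $c_J$. But $E$ contains $y_{\sigma\cap\sigma'}$, a generic tuple of that length. This proves (b).

For the last assertion, use the join tree with the two nodes $\sigma,\sigma'$. ∎

### 4.4 From placements to CSPs

The equations that an assembly imposes on a few faces already appear in a subcomplex of bounded size. Put $L=2rn(re+1)$.

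**Lemma 5.** *Let $N\ge rn$, and let $\tau$ be a nonempty set of at most $r$ faces. Consider the generic placements $y$ of all acyclic subcomplexes containing $\tau$. The least value of $\dim y_\tau$ is attained on a subcomplex $S_\tau$ with at most $L$ vertices.*

**Proof.** The vertices of $\tau$ induce one such subcomplex. Among those that attain the minimum, choose one, with a join tree, having as few nodes as possible. Let $y$ be a generic placement of it. For each face of $\tau$, mark one node containing it. By (P2), an unmarked leaf could be deleted. So at most $2r$ nodes are marked or have degree at least three. It suffices to show that a path $\sigma_1,\dots,\sigma_l$ of unmarked nodes of degree two has $l\le re$.

Let $\rho_0,\dots,\rho_l$ be the separators along the path, from left to right, so that $\rho_{j-1},\rho_j\subseteq\sigma_j$. Let $\tau'$ consist of the faces of $\tau$ marked to the left of the path. Put
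$$\delta_j=\dim(y_{\tau'}/y_{\rho_j}).$$
By (P2), $\delta_j$ is also the dimension of $y_{\tau'}$ over everything to the right of the $j$-th separator. Thus $0\le\delta_0\le\dots\le\delta_l\le re$.

Suppose that $\delta_{j-1}=\delta_j$, and put $\rho=\rho_{j-1}\cap\rho_j$. Lemma 2, with $E=\mathrm{cl}(y_{\sigma_j})$, and Lemma 4 give $\dim(y_{\tau'}/y_\rho)=\delta_j$. Delete $\sigma_j$ and join its two neighbours. The result is a join tree of a subcomplex containing $\tau$, and its new separator is $\rho$.

Let $y'$ be a generic placement of this subcomplex, and let $R$ be the part to the right of the new edge. Both $y$ and $y'$ are generic on each side of that edge, so
$$\dim(y'_{\tau'},y'_R)=\dim y_R+\dim(y_{\tau'}/y_\rho)=\dim y_R+\delta_j=\dim(y_{\tau'},y_R).$$
By (P1), these two tuples satisfy the same equations. Hence $\dim y'_\tau=\dim y_\tau$, contrary to the choice of the tree. So the $\delta_j$ increase strictly, and $l\le re$. ∎

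**Lemma 6.** *If $\chi$ is locally decidable, then every switch has an assembly in which some placement of an acyclic subcomplex is a wall.*

**Proof.** Suppose that there is no such wall. Let $\kappa$ be as in Definition 2, and let $q'$ be the total number of objects of the roles. Choose $\Delta$ with $s\ge C(q+q'/\Delta)$, and put $N=(\kappa^r+1)L$. Let $X(n,\Delta,N)$ have $M$ chambers. We take the objects carried by its faces as variables. There are at most $M(q+q'/\Delta)\le sM/C$ of them. Fix any of the $2^{sM}$ choices of settings.

*All generic placements of an acyclic subcomplex have the same description.* Any two of them lie in an open box of placements. The set where the description is not locally constant is $k^*$-semialgebraic, and contains no generic point. If it had codimension one in the box, it would contain a wall, since $F^*$ has infinite transcendence degree over $k^*$. So it has codimension at least two. Its complement in the box is then semialgebraically connected, and the description is constant there.

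We can now define an atomic CSP $\nu$. Given an $r$-tuple of variables, let $\tau$ be the set of faces that carry them. Assign to the tuple the atom that it has in the generic placements of $S_\tau$.

*The tuple has this same atom in every generic placement $y$ of every acyclic $S\supseteq S_\tau$.* Let $y'$ be a generic placement of $S_\tau$. By (P1), $y_\tau$ is a specialisation of $y'_\tau$. By the choice of $S_\tau$, its dimension is no smaller. So the two satisfy the same equations. The atom depends on the signs of finitely many polynomials over $k^*$ at $y_\tau$. Those that vanish at $y_\tau$ vanish at $y'_\tau$. The others keep their signs if we take $y'$ close enough to $y$, as (P1) allows.

Now take at most $\kappa$ variables. The complexes $S_\tau$ of their tuples have at most $N$ vertices in all. These vertices induce an acyclic subcomplex, whose generic placements solve the sub-CSP over $F^*$. By transfer, there is a solution over $\mathbb R$. Thus $\nu$ is $\kappa$-satisfiable, and so consistent.

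Finally, take a test of a chamber $D$, and a generic placement $y$ of the subcomplex induced by $D$ and the vertices of the test's $S_\tau$. As $y_D$ lies in the monad of $p$, the test receives the atom prescribed by the setting of $D$. So the $2^{sM}$ choices of settings give consistent CSPs that differ on a list of $sM$ tuples. This contradicts Lemma 1. ∎

## 5 Reasoning about locally decidable calculi

### 5.1 Calculi of any arity

**Theorem 2.** *Every calculus simulated by a locally decidable calculus is ordinal. In particular, every locally decidable calculus is ordinal.*

The proof uses three lemmas, in which $\chi$ is locally decidable. The first two restrict the shape of walls, and each is used to exclude the walls that arise in the next.

**Lemma 7.** *Let $(a_1,\dots,a_h)$ be a wall over $k$ in which each part $a_i$ is generic, and each object is a function of a single part. Then exactly two parts $a_i,a_j$ are active, and $\mathrm{cl}(a_i)\cap\mathrm{cl}(a_j)\ne k$.*

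**Proof.** First note that *no switch has pairwise independent $c_1,\dots,c_n$*. In such a switch every $I$ would be flat. Every placement of an acyclic subcomplex would then be generic by Lemma 4(a), contrary to Lemma 6.

At least two parts are active, since each is generic. Suppose that three or more are. Merge the parts into three active groups $c_1,c_2,c_3$. Any two groups together form a generic tuple. Take $c_I$ empty for $|I|\ge2$, and let $p$ be a transcendence basis of $\mathrm{cl}(c_1,c_2,c_3)$. Setting $0$ changes nothing, and setting $1$ shifts one active entry by $\pm\varepsilon^2$. With the test supplied by (W), this is a switch with $s=1$, $q=0$ and pairwise independent roles, which is impossible.

So exactly two parts $a_i,a_j$ are active. Put $x=a_i$, and let $\ell$ consist of all the other parts. Suppose that $\mathrm{cl}(x)\cap\mathrm{cl}(\ell)=k$. Let $q$ be the number of objects attached to $\ell$, and choose $s>Cq$ with $s\ge2$. Take tuples $x^1,\dots,x^s$ that are independent over $\ell$ and lie in the same $\mathrm{cl}(\ell)$-semialgebraic sets as $x$. They are obtained by shifting a transcendence basis of $x$ over $\ell$ by new independent infinitesimals.

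These tuples are pairwise independent over $k$. Indeed, if $x^1,x^2$ were not, then
$$\dim(x^2/x^1)=\dim(x^2/\ell)=\dim(x^2/x^1,\ell)=\dim x-1 .$$
Since $\mathrm{cl}(x^1)\cap\mathrm{cl}(\ell)=k$, Lemma 2 would give $\dim x^2=\dim x-1$, which is false.

Use $x^1,\dots,x^s$ as roles, the objects of $\ell$ as private objects, and a transcendence basis of $\mathrm{cl}(\ell,x^1,\dots,x^s)$ as $p$. Setting $b$ shifts an active entry of $x^t$ by $\pm\varepsilon^2$ for each $t$ with $b_t=1$. The $t$-th test is the one supplied by (W) for $(\ell,x^t)$. This is again a switch with pairwise independent roles.

Hence $\mathrm{cl}(x)\cap\mathrm{cl}(\ell)\neq k$. The inactive parts are generic over $(a_i,a_j)$, so this intersection is $\mathrm{cl}(a_i)\cap\mathrm{cl}(a_j)$. ∎

**Lemma 8.** *Let $(u,z_1,z_2)$ be a wall over $k$ in which $z_1$ and $z_2$ are active. Let $\lambda_1,\lambda_2$ each be a generic tuple in $\mathrm{cl}(u)$, and put $x_j=(\lambda_j,z_j)$. Suppose that each object is a function of $u$, of $x_1$, or of $x_2$. Then*
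$$\mathrm{cl}(x_1)\cap\mathrm{cl}(x_2)\ne\mathrm{cl}(\lambda_1)\cap\mathrm{cl}(\lambda_2).$$

**Proof.** Suppose that the two fields are equal, and let $\mu$ be a transcendence basis for them. Each $(u,z_j)$ is generic. So $x_j$ is generic, and independent of $u$ over $\lambda_j$. Let $p$ be a transcendence basis of $\mathrm{cl}(u,z_1,z_2)$, and put
$$c_1=x_1,\quad c_2=x_2,\quad c_3=u,\quad c_{13}=\lambda_1,\quad c_{23}=\lambda_2,\quad c_{12}=c_{123}=\mu .$$
Setting $0$ changes nothing. Setting $1$ shifts an active entry of $z_1$ by $\pm\varepsilon^2$, which affects no $c_I$ other than $c_1$. By (W), this is a switch with $s=1$ and $q=0$. Only $\{1,2\}$ and $\{1,2,3\}$ can fail to be flat. On faces $\rho$ with these missing colours, every placement has $y_\rho=y_\emptyset$.

Lemma 6 provides a placement $y$ that is a wall. Add the empty face to the join tree as its root. Cut the tree into blocks at the non-flat separators. The values on a block are functions of $y_\emptyset$ and the block's own coordinates. Over the base field $\mathrm{cl}(y_\emptyset)$, the coordinates of the non-root nodes thus form a wall with one part for each block. Each part is generic by Lemma 4(a).

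By Lemma 7, the closures of two blocks share an element outside $\mathrm{cl}(y_\emptyset)$. But the intersection of their closest nodes is contained in a separator at which we cut. By Lemma 4(b), they share only $\mathrm{cl}(y_\emptyset)$, a contradiction. ∎

**Lemma 9.** *There is no switch.*

**Proof.** Suppose that there is one, and let $y$ be a wall given by Lemma 6. Choose a minimal subtree $\Gamma$ of the join tree on which $y$ is not generic. It has at least two nodes. If it has exactly two, insert their separator as a node between them. Root the whole tree at a node of $\Gamma$ that is not a leaf of $\Gamma$. All active coordinates belong to $\Gamma$, and by minimality each leaf of $\Gamma$ has one.

Let $\sigma_1,\dots,\sigma_h$, with $h\ge2$, be the leaves of $\Gamma$. Let $z_j$ consist of the coordinates of $\sigma_j$ and of its descendants. Let $\lambda_j$ be the value of the separator between $\sigma_j$ and its parent. Let $u$ consist of the remaining coordinates. Each object is a function of $u$ or of some $x_j=(\lambda_j,z_j)$, and each $(u,z_j)$ is generic. Lemma 7, over the base field $\mathrm{cl}(u)$, gives $h=2$.

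Up to closure, $x_j$ consists of $y_{\sigma_j}$ and of coordinates outside $\Gamma$. The coordinates outside $\Gamma$ are jointly generic over $y_\Gamma$. Together with Lemma 4, this gives
$$\mathrm{cl}(x_1)\cap\mathrm{cl}(x_2)=\mathrm{cl}(y_{\sigma_1})\cap\mathrm{cl}(y_{\sigma_2})=\mathrm{cl}(y_{\sigma_1\cap\sigma_2}).$$
The face $\sigma_1\cap\sigma_2$ is contained in both separators. So the last field lies in $\mathrm{cl}(\lambda_1)\cap\mathrm{cl}(\lambda_2)$, contrary to Lemma 8. ∎

We can now prove Theorem 2.

**Proof.** Let $\chi$ be locally decidable but not ordinal. For a list $f$ of measurements, let $Z_f$ be the set of $x\in U^r$ such that $\chi$ is not constant near $x$ within the $f$-cell of $x$. Each $Z_f$ is semialgebraic and nonempty, and adding measurements can only shrink it. By compactness, some tuple $a=(a_1,\dots,a_r)$ over an extension of $\mathbb R$ lies in every $Z_f$.

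Take $k=\mathbb R$. Choose a transcendence basis $c_i=h_i(a_i)$ among the entries of $a_i$, so that $h_i$ is a coordinate projection. Write $a_i=o_i(c_i)$, with $o_i$ a semialgebraic map into $U$. Choose transcendence bases $p$ of $\mathrm{cl}(a)$, and $c_I$ of $\bigcap_{i\in I}\mathrm{cl}(c_i)$ for $|I|\ge2$. Let $f$ list the entries of the maps
$$x\mapsto x,\qquad x\mapsto o_i(h_i(x)),\qquad x\mapsto\pi_{I\{i\}}(h_i(x))\quad(i\in I).$$

Since $a\in Z_f$, there is a tuple $a'=a+O(\varepsilon^2)$ over $\mathrm{cl}(p)^*$, in the same $f$-cell, with $\chi(a')\ne\chi(a)$. Being in the same cell, it satisfies $a'_i=o_i(h_i(a'_i))$, and the value
$$c_I^1=\pi_{I\{i\}}(h_i(a'_i))$$
does not depend on $i\in I$. Near the generic tuple $c_i$, the map $\pi_{I\{i\}}$ is smooth and satisfies $\pi_{JI}\circ\pi_{I\{i\}}=\pi_{J\{i\}}$. So $c^0_I=c_I$ and $c^1_I$ are two settings. With the objects $o_1,\dots,o_r$ as the only test, we have a switch with $s=1$ and $q=0$. This contradicts Lemma 9.

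It remains to treat simulation. Let $\chi'$ be ordinal, with measurements $f'$, and let it simulate $\chi$ through $\eta$. Partition $U$ into finitely many semialgebraic pieces on which $\eta$ is continuous. Take as measurements the constant $0$, the indicator functions of the pieces, and the composites of $f'$ with the components of $\eta$. On a connected component of a cell, each tuple of encoding objects varies continuously within one $f'$-cell. So $\chi$ is constant there. ∎

### 5.2 Binary calculi

**Theorem 3.** *For a binary calculus, the following are equivalent:*

1. *it is simulated by a locally decidable calculus, of any arity;*
2. *it is ordinal;*
3. *it is simulated by the point algebra.*

The proof needs a lemma on paths, in the spirit of the semi-monotone sets of [4].

**Lemma 10.** *Every semialgebraic $Y\subseteq\mathbb R^m$ has a finite semialgebraic partition such that any two points of one piece are joined by a path in $Y$ along which each coordinate stays between its two end values.*

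**Proof.** We prove by induction on $j$, for all $Y$, a version in which two things are required of the path. The first $j$ coordinates stay between their end values, and every coordinate with equal end values stays constant.

For $j=0$, take, for each set $J$ of coordinates, a cylindrical decomposition of $Y$ in which the coordinates of $J$ come first. The fibres of its cells over these coordinates are path-connected. The common refinement of these decompositions works.

For the step, partition $Y$ using the case $j-1$. Then partition each piece $Y'$, by applying the case $j-1$ to $Y'$ itself. Two points $x,x'$ of one fine piece are joined by a suitable path in $Y'$. If $x_j=x'_j$, we are done. Otherwise, let $z$ be the last point of the path with $z_j=x_j$, and $z'$ the first later point with $z'_j=x'_j$. Between them, coordinate $j$ is in range. Replace the portions from $x$ to $z$ and from $z'$ to $x'$ by paths in $Y$ supplied by the first partition. These keep coordinate $j$ constant, and preserve the other requirements. ∎

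**Proof of Theorem 3.** Theorem 2 gives (1)⇒(2), and (3)⇒(1) is clear. Assume (2). We may suppose that $f$ includes the coordinates of the objects, so that $f^{-1}$ is continuous on $f(U)$. Split $U$ according to the order of $f_1(x),\dots,f_m(x)$, and apply Lemma 10 to the image of each part under $f$.

Let $x,x'$ lie in one resulting piece, and let $(x,y)$ and $(x',y)$ lie in one $f$-cell. The path from $x$ to $x'$ keeps the pair in this cell, so $\chi(x,y)=\chi(x',y)$. For fixed $y$, the atom is therefore given by a finite table, indexed by the piece of $x$ and the $f$-cell. Only finitely many tables are possible, and the set of $y$ with a given table is semialgebraic. Add to $f$ the constant $0$, and the indicator functions of these sets and of the pieces. Then $\chi$ is constant on each cell. ∎

## 6 Use of the theorem

### 6.1 Points and directed lines

We consider three universes, each with a group $G$ of orientation-preserving maps and a notion of *pattern* of a tuple.

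| Objects | Group $G$ | Pattern |
|---|---|---|
| points of $\mathbb R^d$, $d\ge2$ | rigid motions | which points are equal |
| d-lines of $\mathbb R^2$ | affine bijections | the $c\mathcal{PA}_t$ description |
| d-lines of $\mathbb R^3$ | rigid motions | which d-lines have equal orientations, opposite orientations, or the same support |

The $c\mathcal{PA}_t$ description amounts to the following data for each pair of d-lines. The orientation of the second is equal to, left of, opposite to, or right of that of the first. If they are parallel, the second lies to the left of, on, or to the right of the first.

**Theorem 4.** *In each of the three cases, a $G$-invariant calculus of any arity is simulated by a locally decidable calculus if and only if the atom of a tuple is determined by its pattern.*

**Proof.** Patterns are determined by comparisons. For points, use the coordinates. For planar d-lines, use a semialgebraic coordinate around the circle of orientations and the signed distance from the origin, both for the d-line and for its reverse. In 3D, use the coordinates of the orientation, of its opposite, and of the point nearest to the origin. This proves sufficiency.

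For necessity, let $f$ be given by Theorem 2, and let $M$ be the set of tuples with a given pattern. This set is connected:

1. For points, it is a configuration space of distinct points of $\mathbb R^d$.
2. For planar d-lines, rotate the first into a fixed orientation. The pattern then prescribes the senses of the lines, the order of their inclinations in $[0,\pi)$, and the order of the offsets in each parallel class. These conditions are convex.
3. For 3D d-lines, $M$ is a bundle over the connected space of tuples of pairwise non-parallel unit vectors. Its fibres are products of configuration spaces of the plane.

It thus suffices to show that $\chi$ is constant near each $x\in M$, within $M$. We may replace $x$ by $gx$, for $g$ outside a lower-dimensional subset of $G$. As $G$ is transitive on objects, we can then assume that each $f_h$ is smooth near each $x_i$. We can also assume that each $f_h(gx_i)-f_l(gx_j)$ has constant sign for $g$ near the identity.

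Strict inequalities between measurements persist near $x$. Consider an equality $f_h(x_i)=f_l(x_j)$. If $x_i,x_j$ are equal or have the same support, it persists, because all nearby pairs of this kind are images of $(x_i,x_j)$ under elements close to the identity.

Otherwise, consider the function $g\mapsto f_h(gx_i)=f_l(gx_j)$ near the identity. It is annihilated by the left-invariant vector fields of both stabilisers, and so by the Lie algebra $\mathfrak h$ that they generate. There are two cases.

1. *Distinct points, or non-parallel d-lines.* Here $\mathfrak h$ is the whole Lie algebra of $G$. For points, differences of rotations give a nonzero translation, and brackets give the others. In the plane, the stabilisers of the two axes already span it. In 3D, the translations along the two lines, and the bracket of one with the rotation about the other, span the translations; the two rotations generate the rest. So $f_h$ and $f_l$ are locally constant.
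2. *Strictly parallel d-lines.* Here $\mathfrak h$ is the Lie algebra of the stabiliser of their common direction. Indeed, a transversal translation is the difference of two stretchings away from the lines in the plane, or of two rotations about them in 3D. In 3D, a bracket gives the remaining translation. So $f_h$ and $f_l$ are locally the same function of the direction.

In both cases the equality persists in $M$. A connected neighbourhood of $x$ in $M$ therefore lies in one $f$-cell, and $\chi$ is constant on it. ∎

The algebra $c\mathcal{PA}_t$ is locally decidable [12], so it is the finest locally decidable affine-invariant calculus of planar d-lines. The full algebra $\mathcal{PA}_t$ can express that three pairwise cutting d-lines are concurrent. Hence no semialgebraic refinement of it, invariant or not, has complete propagation.

Theorem 4 also answers the 3D programme of [12], as far as complete propagation is concerned. In particular, a locally decidable rotation-invariant calculus of 3D orientations can only say which orientations are equal or opposite.

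### 6.2 Calculi without symmetry

**Corollary 1.** *Let $U$ be open, and let $P$ be an irreducible polynomial involving coordinates of at least three arguments. Suppose that $\chi$ fails to be locally constant at every point of a semialgebraic subset of $\{P=0\}$ that has codimension one in $U^r$. Then no locally decidable calculus simulates $\chi$.*

**Proof.** An ordinal calculus is locally constant wherever the signs of all $f_h(x_i)-f_l(x_j)$ are. The exceptional set lies in the zero set of a product of nonzero polynomials, each involving at most two arguments. The polynomial $P$ would have to divide one of them. ∎

This applies to the comparison of differences $x-y\le z-w$, to relative distance $|v-a|<|v-b|$ in any dimension, and to left/right relations on any nonempty open subset of the plane.

Theorem 3 also has a consequence for graphs. Suppose that the intersection graphs of a semialgebraic family of nonempty sets, with repetitions allowed, are characterised by finitely many forbidden induced subgraphs. Then intersection is a Boolean combination of comparisons between measurements of single sets.

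## 7 Related work

### 7.1 Scott and Suppes' theorem and its relatives

Local decidability says that the finite descriptions of a calculus are axiomatised by one universal sentence. Scott and Suppes [19] showed that this fails for the comparison of differences. Later results of the same kind concern multidimensional measurement [20], realisable chirotopes [6], and one-dimensional Euclidean preferences [7]. These are the closest predecessors of Theorem 2. Each builds an infinite family of obstructions for a particular relation. Theorem 2 gives one necessary condition for all semialgebraic calculi, and it survives the addition of finitely many arbitrary semialgebraic relations.

### 7.2 Lücke et al.'s and Wolter and Lee's results on relative direction

Lücke, Mossakowski and Wolter [15] proved that algebraic closure is incomplete for relative orientation calculi that distinguish left from right. Wolter and Lee [23], and Lee [14], proved hardness results for such calculi. Our obstruction is unconditional, and also applies to calculi, such as $x+y<z$, whose atomic CSPs are solved by linear programming. The survey [8] records many translations of calculi into the point algebra. Theorem 3 shows that such a translation exists for every locally decidable binary semialgebraic calculus.

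### 7.3 Model theory and combinatorics

Onshuus and Simon [16] analyse finitely homogeneous structures that are dependent and rosy. Homogeneity corresponds to *global* consistency, which we do not assume. Basit et al. [3] characterise the linear o-minimal structures by incidence bounds. Their condition concerns all definable relations, whereas ours concerns the finite descriptions of one calculus.

Our proof borrows several ideas. The use of sign-pattern bounds to show that realisable configurations are rare goes back to Goodman and Pollack [11] and Alon [2]. The nominal values adapt the encoding of linear patterns by simplices used by Frankl and Rödl [10]. The complexes are Otto's [17], and Lemma 2 is used in the way canonical bases are used in stability theory.

## 8 Conclusion and further work

For semialgebraic calculi, complete table-based propagation forces every qualitative change to come with a change in the order of one-dimensional measurements. In the binary case, the point algebra simulates every such calculus. Isli's decomposition into degrees of freedom is in this sense unavoidable.

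Two questions remain.

1. Is every locally decidable calculus of arity at least three a comparison calculus? Theorem 2 allows different components of one cell to carry different atoms.
2. Which comparison calculi are themselves locally decidable? Not all are: for the relation $y=x+1$, long directed cycles are $\kappa$-satisfiable but inconsistent.

## A Checking the algebraic lemmas

**Proof of Lemma 2.** The ideal of $a$ over the algebraically closed field $E(\sqrt{-1})$ has a smallest field of definition. It is defined over an algebraically closed subfield exactly when $a$ has the same dimension over that subfield. It is thus defined over
$$E_1(\sqrt{-1})\cap E_2(\sqrt{-1})=(E_1\cap E_2)(\sqrt{-1}).\qquad ∎$$

**Proof of Lemma 3.** (a) Divide a nonzero polynomial over $k^*$ by a power of $\varepsilon$, so that its coefficients are finite and not all infinitesimal. Its residue is a nonzero polynomial over $k$, which does not vanish at $c$. This fixes the sign of the polynomial on the whole monad.

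(b) The function $g$ is Nash on the monad, because all its points are generic. The value $g(c)$ is a Puiseux series $\sum_jg_j(c)\varepsilon^j$ with coefficients in $\mathrm{cl}_k(c)$. A negative exponent would give an inequality $|g|>\varepsilon^{-\delta}$, with rational $\delta>0$, which by (a) would hold throughout the monad. So there is none. An inequality $|g-g_0|<\varepsilon^\delta$ then holds at $c$, and hence on the monad. As $g_0$ is continuous at $c$, the residue of $g$ is $g_0(c)$ throughout.

Each partial derivative with respect to an entry of $c$ extends uniquely from $k(c,\varepsilon)$ to its real closure, so it acts term by term on the series. The same argument therefore applies to $dg$.

(c) By (b), the residue field of $\mathrm{cl}_{k^*}(\xi)$ is $\mathrm{cl}_k(c)$. Elements whose residues are algebraically independent over the residue field of a subfield are algebraically independent over that subfield. So neither step of the tower $k^*\subseteq E\subseteq\mathrm{cl}_{k^*}(\xi)$ gains transcendence degree on passing to residue fields. The whole tower loses none, so neither step does. ∎
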